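# Geometric control of a balanced spherical robot with one rotor: controllability at fixed momentum, tracking, and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a balanced ball that rolls without slipping and is driven by internal rotors. Its angular momentum $\mu$ about the contact point is conserved. Suppose that $\mu$ is vertical, or that the rotors can store a momentum larger than $|\mu|$. We prove that any two states with momentum $\mu$ can then be joined using arbitrarily small torques, unless all rotor axes are parallel and one of three explicit degeneracies occurs. In particular, one rotor of this capacity controls position and orientation together, for every inertia and every mounting, when $\mu$ is neither horizontal nor vertical. The capacity bound cannot be lowered uniformly. In the controllable cases, any finite list of states lies on a periodic motion that one rotor can join from every state of that momentum and track with local exponential stability. In contrast, when $\mu\neq0$ and an explicit determinant is nonzero, no feedback acting through one rotor makes a rest pose asymptotically stable.

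## 1. Introduction

A basic question about an underactuated nonholonomic system is how few actuators it needs. We answer it for a spherical robot whose centre of mass lies at its geometric centre and which is driven by rotors. This is Chaplygin's sphere with rotors.

Existing controllability results use several rotors; see Shen et al. (2008) and Joshi and Banavar (2009). Borisov et al. (2012) treat an asymmetric ball with three rotors by the Chow–Rashevsky theorem, and Svinin et al. (2013) give controllability conditions for two orthogonal rotors. Gajbhiye and Banavar (2015), our starting point, use three rotors. They check controllability at zero momentum and design separate laws for tracking orientation and position. Further feedback designs appear in Muralidharan and Mahindrakar (2015) and Kosaraju et al. (2017).

With one rotor, Schneider (2002) obtains an orientation stabilization result. Wang and Rubenstein (2024) steer the position of a single-motor robot, using an eccentric mass, gravity and damping. We know of no earlier theorem on controllability of position and orientation for a balanced ball with one rotor.

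At zero momentum, one rotor moves the ball along a single curve. Nonzero momentum adds a drift, which supplies the missing direction. For a spacecraft the corresponding drift is recurrent, and controllability reduces to a rank condition (Crouch, 1984; Bhat and Tiwari, 2009). A rolling ball in general drifts away across the plane (Borisov et al., 2013), so that argument does not apply.

The contributions of this paper are the following.

1. Under a capacity condition on the rotors, we classify the controllable robots, for any inertia, any number of rotors and any axes (Theorem 1). The rotor angles and speeds are controlled too. The condition asks only for slightly more capacity than is needed to hold the ball still, and it is sharp as a uniform bound (Corollary 2).
2. For a controllable one-rotor robot, we obtain simultaneous tracking of position and orientation along periodic motions through prescribed states (Theorem 3). For a non-principal rotor axis, we also obtain local tracking of generic steady straight-line motions and, at nonzero vertical momentum, local stabilization of position and reduced attitude about generic steady spins (Theorem 4).
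3. We find an obstruction to stabilizing a nondegenerate rest pose with one rotor. Unlike that of Brockett (1983), it also applies to time-varying and discontinuous feedback (Theorem 5).

Section 2 presents the model and Section 3 proves the classification. Section 4 treats tracking, Section 5 treats rest poses, and Section 6 concludes. Two computations are placed in the Appendix.

## 2. Description of the spherical robot

A shell of radius $r$ rolls without slipping on a horizontal plane and carries $k\ge1$ axisymmetric rotors. The centre of mass of the whole robot is the centre of the shell. We use the following notation.

- $R\in SO(3)$ is the attitude, and $x\in\mathbb R^2=e_3^\perp$ is the contact position.
- $\omega$ is the body angular velocity, and $\Gamma=R^Te_3$ is the vertical in the body frame. The hat map is $\hat v w=v\times w$.
- $a_i$, $J_i>0$ and $\theta_i$ are the unit axis, axial inertia and angle of rotor $i$. We write $\Theta=(\theta_i)\in\mathbb T^k$.
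- $I$ is the inertia tensor of the robot less the axial inertias of the rotors. It may be any symmetric positive definite matrix.
- $m$ is the total mass, $D=mr^2$, $B=I+D$ and $A=B^{-1}$. A scalar added to a matrix denotes that multiple of the identity.

The Lagrangian is
$$\tfrac12m|\dot x|^2+\tfrac12\omega\cdot I\omega+\tfrac12\sum_iJ_i(\dot\theta_i+a_i\cdot\omega)^2 .$$

### 2.1 Dynamics of the spherical robot

Let $h_i=J_i(\dot\theta_i+a_i\cdot\omega)$ be the rotor momenta, and set
$$p(h)=\sum_i h_ia_i,\qquad M=M(\Gamma)=B-D\,\Gamma\Gamma^T .$$
The angular momentum about the contact point, $\mu=R(M\omega+p(h))$, is conserved for all motor torques $u$ (Schneider, 2002; Gajbhiye and Banavar, 2015). Fix $\mu$ and put $\Pi=R^T\mu$. The equations of motion are
$$
\begin{gathered}
\dot R=R\hat\omega,\qquad \dot x=rR\omega\times e_3,\qquad \dot\theta_i=h_i/J_i-a_i\cdot\omega,\qquad \dot h=u,\\
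\omega=M^{-1}(\Pi-p(h)).
\end{gathered}\tag{1}
$$
In particular, $\dot\Gamma=\Gamma\times\omega$ and $\dot\Pi=\Pi\times\omega$. The function $N=1-D\,\Gamma\cdot A\Gamma$ takes values in $(0,1)$, and
$$
M^{-1}v=Av+\frac{D\,(A\Gamma\cdot v)}{N}A\Gamma,\qquad M^{-1}\Gamma=\frac{A\Gamma}{N},\qquad \dot N=2D\,\omega\cdot(\Gamma\times A\Gamma).\tag{2}
$$

### 2.2 Torque-free motions

**Mean drift.** Let $u=0$, so that $p=p(h)$ is constant. Chaplygin's measure $N^{-1/2}dR\,d\Theta$ is then invariant (cf. Chaplygin, 1903). To check this, write
$$\omega=A(\Pi-p)+sA\Gamma,\qquad s=D\,A\Gamma\cdot(\Pi-p)/N .$$
Since $A$ is symmetric, the fields with body velocities $A\Pi$, $Ap$ and $A\Gamma$ have zero divergence for the Haar measure. Hence $\operatorname{div}\omega$ is the derivative of $s$ along $A\Gamma$. By (2), this equals $D\,\omega\cdot(\Gamma\times A\Gamma)/N=\dot N/(2N)$, as required.

Let $\nu_h$ be this measure, normalized, on $SO(3)\times\mathbb T^k\times\{h\}$. It is invariant under spatial rotations about $e_3$. So the mean of $RM^{-1}p$ is vertical, and the mean of $RM^{-1}R^T$ is $\operatorname{diag}(s_1,s_1,s_2)$ with $s_1>0$. Therefore
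$$\int\dot x\,d\nu_h=rs_1\,\mu\times e_3 .\tag{3}$$

**Steady rolling.** Take a real $\lambda\notin\{0,D\}\cup\operatorname{spec}B$ and define
$$\Omega=\Big(\frac{\mu_1}{\lambda},\frac{\mu_2}{\lambda},\frac{\mu_3}{\lambda-D}\Big),\qquad \omega=(\lambda-B)^{-1}p .\tag{4}$$
If $|\omega|=|\Omega|$, choose $R_0$ with $R_0\omega=\Omega$. Then $R(t)=R_0\exp(t\hat\omega)$ is a torque-free motion, because
$$M\omega+p=\lambda\omega-D\Omega_3\Gamma=R^T\mu .$$
Its contact point has the constant velocity
$$\dot x=(r/\lambda)\,\mu\times e_3 .\tag{5}$$

Suppose that $\mu\times e_3\ne0$ and $|p|>|\mu|$. Then $|\omega|-|\Omega|$ is positive for large negative $\lambda$ and tends to $-\infty$ as $\lambda\uparrow0$. Hence there is a steady rolling motion with $\lambda<0$. It travels against the mean drift (3).

### Remarks on controllability

Fix a nonempty connected open set $H\subset\mathbb R^k$ of allowed rotor momenta and a torque bound $\varepsilon>0$. A torque is *admissible* if it is piecewise constant, satisfies $|u|\le\varepsilon$, and keeps $h$ in $H$. We call (1) *controllable* if admissible torques lead in finite time from any point of $SO(3)\times\mathbb R^2\times\mathbb T^k\times H$ to any other.

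We use three classical facts about analytic vector fields; see Agrachev and Sachkov (2004, Chapters 5 and 8). A family has *full rank* if its Lie algebra spans every tangent space.

- **(F1)** (Nagano–Sussmann) The orbits of a family are connected immersed submanifolds. Their tangent spaces are spanned by the Lie algebra of the family.
- **(F2)** (Krener) Let a family have full rank in dimension $n$. From any point, some composition of $n$ of its flows has rank $n$ as a function of the durations, at some positive durations.
- **(F3)** (Bonnard, 1981) Let a control-affine system on a connected manifold have full rank. If the Poisson stable points of its drift are dense, it is controllable by arbitrarily small piecewise constant controls.

## 3. Control of position and orientation

We call the robot *exceptional at $\mu$* if all its rotor axes are parallel to one unit vector $a$ and one of the following holds.

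- **(E1)** $\mu=0$.
- **(E2)** $a$ is an eigenvector of $I$, and $\mu$ is horizontal or vertical.
- **(E3)** $\mu$ is vertical, and $v\cdot Av$ has the same value for all unit vectors $v\perp Aa$.

Condition (E3) is the analogue of Hess's condition for the heavy top. If the principal moments are $I_1<I_2<I_3$, it selects the two axes $a=(l_1,0,l_3)$ with
$$l_1^2(I_3+D)(I_3-I_2)=l_3^2(I_1+D)(I_2-I_1).$$

Let $F$ and $G_a$ be the vector fields on $SO(3)$ with body velocities $M^{-1}\Pi$ and $M^{-1}a$. Then $\dot R=F-\sum h_iG_{a_i}$. Put
$$b=Aa,\qquad c_a=\frac{b\cdot\Gamma}{\sqrt N}.$$
Along $G_a$, (2) gives $\frac{d}{dt}(b\cdot\Gamma)=(b\cdot\Gamma)\dot N/(2N)$. Thus $c_a$ is a first integral of $G_a$. We use the twist of this flow in place of a computation of Lie brackets.

**Lemma 1.** *Consider a family of analytic vector fields on $SO(3)$ that contains $G_a$. Every orbit on which $c_a$ is not constant is open.*

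*Proof:* Write $c=c_a$ and $L=(1-DA)^{1/2}$. Then
$$c=L^{-1}b\cdot\frac{L\Gamma}{|L\Gamma|}.\tag{6}$$
So $c$ is a height function on the sphere, up to an analytic diffeomorphism. Its two critical points are $\Gamma\parallel I^{-1}a$. Since $M\Gamma=I\Gamma$, these are also the only zeros of $\dot\Gamma=\Gamma\times M^{-1}a$. Every regular level is therefore a periodic orbit of $\Gamma$, with a period $T(c)$ that is analytic in $c$.

The flow $\Phi$ of $G_a$ commutes with rotations about $e_3$. Hence
$$\Phi_{T(c)}(R)=\exp(\kappa(c)\hat e_3)R\tag{7}$$
for an analytic function $\kappa$ on the interval of regular values. On $c=0$ we have $\omega=b$, so $T(0)=2\pi/|b|$ and we may take $\kappa(0)=0$.

We compute $\kappa$ near $0$ by a phase formula of the kind in Montgomery (1991). Take the third body axis along $b$ and write $R=e^{\phi\hat e_3}e^{\chi\hat e_1}e^{\psi\hat e_3}$. Then
$$\dot\phi+\dot\psi\cos\chi=\omega\cdot\Gamma=c/\sqrt N,\qquad \cos\chi=c\sqrt N/|b| .$$
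For small $c$, the angle $\psi$ increases by $2\pi$ in one period, and
$$\kappa(c)=c\Big(\int_0^{T(c)}N^{-1/2}dt-\frac1{|b|}\oint N^{1/2}d\psi\Big).$$
At $c=0$ we have $\dot\psi=|b|$. Since $N<1$,
$$\kappa'(0)=\frac1{|b|}\int_0^{2\pi}\big(N^{-1/2}-N^{1/2}\big)\,d\psi>0 .$$
By analyticity, the values of $c$ with $\kappa'(c)\neq0$ and $\kappa(c)\in2\pi\mathbb Q$ are dense.

Now let $c$ be nonconstant on an orbit $O$. Some field $X$ of the family has $Xc\ne0$ at a point of $O$. Moving along $X$, we find $R\in O$ on a regular level where $Xc\ne0$, $\kappa'\ne0$ and $n\kappa\in2\pi\mathbb Z$ for some integer $n\ge1$.

At this point $\Phi_{nT}$ fixes $R$ and preserves $O$. Differentiating the $n$-th iterate of (7) along $X$ gives
$$d\Phi_{nT}X-X=n\,(Xc)\,(\kappa'Z-T'G_a),\qquad Z=\hat e_3R .$$
Hence $Z\in T_RO$. The field $Z$ fixes $\Gamma$, the field $G_a$ moves $\Gamma$ but fixes $c$, and $X$ moves $c$. These three vectors are independent, so $O$ is open. ∎

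**Lemma 2.** *The family $\{F,G_{a_1},\dots,G_{a_k}\}$ has a single orbit on $SO(3)$ if and only if the robot is not exceptional at $\mu$.*

*Proof:* Each exceptional case has a proper invariant set.

- In (E1), $F=0$ and $c_a$ is conserved.
- In (E2), $a$ is an eigenvector of $M$ along the circle $\{\Pi=|\mu|a\}$, where we may assume $\mu\neq0$. Both fields have $\omega\parallel a$ there, so they are tangent to the circle.
- In (E3), $A\Gamma\in\operatorname{span}(\Gamma,b)$ on the set $\{b\cdot\Gamma=0\}$. Both fields have $\omega\in\operatorname{span}(A\Gamma,b)$, so $b\cdot\dot\Gamma=0$ on this set.

Conversely, suppose that there is more than one orbit. As $SO(3)$ is connected, some orbit $O$ is not open. By Lemma 1, every $c_{a_i}$ is constant on $O$.

If two axes are independent, (6) leaves at most two values of $\Gamma$ on $O$, so $\dim O\le1$. This is impossible, since the corresponding fields $G_{a_i}$ are independent. Thus all axes are parallel to one vector $a$. We may assume $\mu\ne0$, and $\dim O$ is $1$ or $2$.

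*Case $\dim O=1$.* Here $F\parallel G_a$ on $O$, so $\Pi=\pm|\mu|a$ is constant on $O$. From $\dot\Pi=\Pi\times\omega$, the motion along $G_a$ is a rotation about $a$ at a nonvanishing rate. Throughout this rotation $Ma\parallel a$, that is,
$$(Ia)_\perp=D(a\cdot\Gamma)\,\Gamma_\perp ,$$
where $\perp$ denotes the component orthogonal to $a$. A half turn reverses the right side and fixes the left side, so both vanish. This is (E2).

*Case $\dim O=2$.* Now $O$ is open in a regular level of $c_a$, which is a connected analytic torus. Since $Fc_a=0$ on $O$, the same holds on the whole torus.

Fix $\Gamma$ on this level. The linear form $v\mapsto dc_a(\Gamma\times M^{-1}v)$ vanishes on every $R^T\mu$ with $R^Te_3=\Gamma$. If $\mu$ is not vertical, the differences of these vectors span $\Gamma^\perp$. The plane $M^{-1}\Gamma^\perp$ does not contain $\Gamma$, because $\Gamma\cdot M\Gamma>0$. It follows that $dc_a=0$ at $\Gamma$, a contradiction.

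So $\mu$ is vertical, and $F$ has body velocity $\mu_3A\Gamma/N$. By (2), $FN=0$. Then $Fc_a=0$ gives $b\cdot(\Gamma\times A\Gamma)=0$ on the level, and (2) gives $G_aN=0$ there. Hence both $\Gamma\cdot A\Gamma$ and $b\cdot\Gamma$ are constant on the level.

The level is thus a circle $\Gamma=z\,b/|b|+\sqrt{1-z^2}\,v$, where $|z|<1$ and $v$ ranges over the unit vectors orthogonal to $b$. Adding the values of $\Gamma\cdot A\Gamma$ at $v$ and $-v$ shows that $v\cdot Av$ is constant. This is (E3). ∎

**Lemma 3.** *If the robot is not exceptional at $\mu$, then (1), with time appended as a state, has full rank.*

*Proof:* See the Appendix. ∎

The systems obtained by omitting time, $\Theta$, or components of $x$ are quotients of this one, so they also have full rank. It remains to overcome the drift.

**Theorem 1.** *Assume the capacity condition*
$$\mu\times e_3=0\qquad\text{or}\qquad |p(h)|>|\mu|\ \text{ for some }h\in H.\tag{C}$$
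*Then, for every $\varepsilon>0$, system (1) is controllable if and only if the robot is not exceptional at $\mu$. In the exceptional cases even the attitude is not controllable, whatever the torque and capacity.*

*Proof:* The negative statement follows from Lemma 2. Assume that the robot is not exceptional.

*Step 1: control of everything but position.* On $P=SO(3)\times\mathbb T^k\times H$, the drift preserves each compact fibre $\{h=\text{const}\}$ and its measure $\nu_h$. By Poincaré recurrence, Lemma 3 and (F3), the system on $P$ is controllable.

Fix $z_0\in P$. Let $S\subset\mathbb R^2$ be the set of displacements of $x$ along admissible loops at $z_0$. It is an additive semigroup containing $0$. By (F2), followed by a return to $z_0$, it has nonempty interior. It suffices to prove that $S=\mathbb R^2$.

*Step 2: a potential.* Suppose that $w\cdot y\ge0$ for all $y\in S$, for some horizontal $w\ne0$. In analogy with Mañé's action potential, define
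$$W(z)=\inf\{w\cdot\Delta x:\ \text{admissible motions from }z_0\text{ to }z\}.$$
Closing such motions by one fixed return path shows that $W(z)$ is finite. The set reachable from $(z_0,0)$ by piecewise constant torques is $\sigma$-compact. So each set $\{W<s\}$ is $\sigma$-compact, and $W$ is Borel.

Let $\varphi$ be the time-one map of the drift on $P$, and let $d(z)$ be the accompanying increment of $w\cdot x$. By the definition of $W$,
$$g:=d+W-W\circ\varphi\ge0 .$$

Let $\nu$ be a compactly supported probability measure invariant under the drift, and let $W_n$ be $W$ truncated to $[-n,n]$. The functions $W_n\circ\varphi-W_n$ have integral zero and are bounded above by $|d|$. Fatou's lemma gives $\int(W\circ\varphi-W)\,d\nu\ge0$. Hence
$$0\le\int g\,d\nu\le\int d\,d\nu=w\cdot\int\dot x\,d\nu .\tag{8}$$

*Step 3: $w$ is orthogonal to the mean drift.* This is trivial if $\mu\times e_3=0$. Otherwise, (3) and (8) give $w\cdot(\mu\times e_3)\ge0$.

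By (C), there is a steady rolling motion with $h\in H$ and $\lambda<0$. The product of its circle of attitudes with $\mathbb T^k$ carries an invariant probability measure. For this measure, (5) and (8) give the opposite inequality. Thus $w\cdot(\mu\times e_3)=0$.

*Step 4: recurrence along $w$.* Now (3) and (8) show that $g=0$ almost everywhere for each $\nu_h$. Consider the system on $P\times\mathbb R$ with last coordinate $\xi=w\cdot x$. The time-one map of its drift preserves the measure $N^{-1/2}dR\,d\Theta\,dh\,d\xi$. It also preserves $\xi-W(z)$ almost everywhere.

The sets $\{|\xi-W|\le n,\ |h|\le n\}$ therefore are invariant up to null sets. They have finite measure and exhaust the space. By Poincaré recurrence, almost every point is Poisson stable. By Lemma 3 and (F3), the system on $P\times\mathbb R$ is controllable. Some loop at $z_0$ then has $w\cdot\Delta x<0$, contradicting the assumption of Step 2.

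*Step 5: conclusion.* We have shown that $S$ lies in no closed half-plane bounded by a line through $0$. Its convex cone is therefore $\mathbb R^2$, and finitely many $y_j\in S$ span $\mathbb R^2$ with nonnegative coefficients. Rounding the coefficients down shows that every point is within $C=\sum|y_j|$ of $S$.

Since $S$ contains a disc, by addition it contains a disc of radius greater than $C$. The sum of that disc and $S$ is $\mathbb R^2$. Hence $S=\mathbb R^2$. ∎

The shell can be at rest only if $|p(h)|=|\mu|$. So any margin above the capacity needed to hold the robot still is enough for (C).

**Corollary 2.** *(a) If $\mu$ is neither horizontal nor vertical, one rotor with $H=(-\rho,\rho)$ and $\rho>|\mu|$ gives controllability, for every $I$, every axis and every $\varepsilon>0$.*

*(b) If $I$ is scalar and $\mu\ne0$ is horizontal, then (C) is necessary for controllability, for any number of rotors.*

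*(c) For each $\sigma\in(0,1)$ there is a nonempty open set of pairs $(I,\mu)$ for which no arrangement of rotors with $\sup_H|p|\le\sigma|\mu|$ is controllable.*

*Proof:* Part (a) is a case of Theorem 1. In the setting of (b),
$$\dot x\cdot(\mu\times e_3)=\frac{r\,\mu\cdot(\mu-Rp)}{I+D}\ge\frac{r|\mu|\,(|\mu|-|p|)}{I+D}.$$
So one coordinate of $x$ never decreases when (C) fails. For $|p|\le\sigma|\mu|$ the left side is strictly positive. By compactness in $(R,p)$, it stays positive for nearby $(I,\mu)$. This proves (c). ∎

The robot of Gajbhiye and Banavar (2015) has scalar $I$. Under the conditions of (a), any one of its three rotors can control its position and orientation with the other two locked.

## 4. Trajectory tracking and axis stabilization

From now on $k=1$, with axis $a$. We omit the rotor angle and write $q=(R,x,h)$.

Let $q_d$ be a motion with piecewise constant torque $u_d$ and with $h_d(t)\in H$. We call it *regular* if $(R_d,h_d,u_d)$ has a period $T$ and the linearization of (1) along it is controllable on $[0,T]$. The position $x_d$ need not be periodic. The tracking error is
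$$e=\Big(\tfrac12(R_d^TR-R^TR_d)^\vee,\ x-x_d,\ h-h_d\Big),$$
where $\vee$ is the inverse of the hat map.

**Lemma 4.** *Let $q_d$ be regular.*

*(a) There is a continuous $T$-periodic gain $K(t)$ such that $u=u_d-K(t)e$ makes $e=0$ locally exponentially stable.*

*(b) If (1) is controllable and $\sup|u_d|<\varepsilon$, then from every initial state some admissible torque achieves $q(t)=q_d(t)$ for all large $t$.*

*Proof:* By translation invariance, the error dynamics are $T$-periodic. A continuous periodic linear system that is controllable over a period is exponentially stabilized by a continuous periodic gain (Brunovský, 1969). Stability by linearization gives (a).

For (b), first steer to $q_d(0)$. The robot can then follow the reference with some delay. By the implicit function theorem, every state near $q_d(0)$ can be steered admissibly to $q_d(T)$ in time exactly $T$.

So there is $\delta_0\in(0,T)$ such that, for every integer $j\geq1$ and $0\le\delta\le\delta_0$, the robot can pass from $q_d(jT-\delta)$ to $q_d(jT+T)$ in time $T$. This reduces the delay by $\delta$. Finitely many such steps remove it. ∎

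**Theorem 3.** *Suppose that (C) holds and the robot is not exceptional at $\mu$. For every $\varepsilon>0$, any finite list of states is visited, in order, by a periodic regular motion with $|u_d|\le\varepsilon/2$. Both conclusions of Lemma 4 hold for this motion.*

*Proof:* Use the torque bound $\varepsilon/2$, and apply Lemma 3 and (F2) to the system in $(q,t)$. Fixing the total duration $t_*$, we obtain a piecewise constant torque for which $q(t_*)$ has rank six as a function of the switching instants $t_j$.

Let $\Psi$ be the transition matrix of the linearization. The derivative with respect to $t_j$ is a multiple of $\Psi(t_*,t_j)\partial_h$. These vectors span the tangent space, so the linearization is controllable on $[0,t_*]$.

By Theorem 1, this arc can be continued through the listed states and back to its initial state. The linearization stays controllable on the longer interval. Repeating the loop gives the required motion. ∎

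### Line tracking and reduced attitude stabilization

The steady motions (4) give explicit references. For $\mu\neq0$ and each $\lambda\notin\{0,D\}\cup\operatorname{spec}B$ they exist, with
$$h_d=\pm|\Omega|/|(\lambda-B)^{-1}a| .$$
We assume $h_d\in H$. The ball rolls along a line perpendicular to $\mu$. If $\mu$ is vertical, it spins in place with constant $\Gamma_d\parallel(\lambda-B)^{-1}a$.

**Lemma 5.** *Suppose that $a$ is not an eigenvector of $I$. There is a finite set $\Lambda\supset\{0,D\}\cup\operatorname{spec}B$, depending only on $I$, $D$ and $a$, such that every steady motion with $\lambda\notin\Lambda$ and vertical $\mu\neq0$ is regular.*

*Proof:* See the Appendix. ∎

**Theorem 4.** *Suppose that $a$ is not an eigenvector of $I$, and fix $\lambda\notin\Lambda$.*

*(a) The steady motions with parameter $\lambda$ are regular for all $\mu\ne0$, apart from finitely many values of the angle between $\mu$ and $e_3$.*

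*(b) If $\mu\ne0$ is vertical, there is a constant gain $K$ such that*
$$u=-K\big(\Gamma-\Gamma_d,\ R^T(x-x_d),\ h-h_d\big)$$
*locally exponentially stabilizes $x=x_d$, $\Gamma=\Gamma_d$, $h=h_d$.*

*Proof:* Write $R=R_d\exp\hat\vartheta$. To first order,
$$\omega=\omega_d+\dot\vartheta+\omega_d\times\vartheta,\qquad R\omega=\Omega+R_d\dot\vartheta .$$
The momentum relation reads $B\omega+ha=R^T\big(\mu+D(R\omega\cdot e_3)e_3\big)$. Linearizing it and the rolling constraint gives
$$M(\Gamma_d)\dot\vartheta=(\lambda-B)(\omega_d\times\vartheta)-\delta h\,a,\qquad \delta\dot x=rR_d\dot\vartheta\times e_3,\qquad \delta\dot h=\delta u .\tag{9}$$

Rescaling time and $\delta h$, we may replace $\omega_d$ by its direction $n$. This is one of two unit vectors determined by $\lambda$. After a rotation about $e_3$ and a time shift,
$$R_d=e^{\chi\hat e_1}R_*e^{t\hat n},$$
where $R_*$ is fixed with $R_*n=e_3$, and $\chi\in[0,\pi]$ is the angle between $\Omega$ and $e_3$. The coefficients of (9) are analytic in $t$, so controllability does not depend on the time interval.

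The determinant of the controllability Gramian over $[0,2\pi]$ is analytic in $\chi\in\mathbb R$. By Lemma 5 it is nonzero at $\chi=0$, so it has finitely many zeros in $[0,\pi]$. By (4), $\chi$ determines the angle between $\mu$ and $e_3$. This proves (a).

For vertical $\mu$ we have $\Pi=\mu_3\Gamma$. The variables $(\Gamma,R^T(x-x_d),h)$ then obey an autonomous system, for which the steady motion is an equilibrium. Its linearization is a quotient of (9), so it is controllable by Lemma 5. Pole placement proves (b). ∎

## 5. Stabilization at rest

Let $\mu\ne0$. The shell can rest at $R_0$ exactly when $R_0^T\mu=h_0a$, with $h_0=\pm|\mu|$ in $H$. Under its hypotheses, Theorem 1 connects any two rest states. We now show that some arbitrarily small corrections of position require a change of attitude that is not small. The mechanism is a quadratic obstruction, related to those studied in small time by Beauchard and Marbach (2018). Here it holds for all times and all torques.

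**Theorem 5.** *Let $k=1$, $\mu\ne0$ and $R_0^T\mu=h_0a$. Assume that $\det(\Gamma_0,a,Ia)\ne0$, where $\Gamma_0=R_0^Te_3$. Then there are a neighbourhood $\mathcal U$ of $R_0$, a smooth function $U$ on $\mathcal U$ and a horizontal $w\ne0$ such that*
$$\frac{d}{dt}\big(w\cdot x+U(R)\big)\ge\tfrac12|a\times\Pi|^2\tag{10}$$
*along every motion with $R\in\mathcal U$. Consequently no feedback, even time-varying, discontinuous or dynamic, makes a rest state $(R_0,x_0,h_0)$ asymptotically stable.*

*Proof:* For a real $\sigma$ and a horizontal $w$, both to be chosen, put
$$\zeta=\Pi-(a\cdot\Pi)a+\sigma\,a\times\Pi,\qquad \eta=rR^T(e_3\times w).$$
Define one-forms on $SO(3)$ by $\alpha_1(\omega)=\zeta\cdot M\omega$ and $\alpha_2(\omega)=\eta\cdot\omega$. Along every motion,
$$\alpha_1=\zeta\cdot(\Pi-ha)=|a\times\Pi|^2,\qquad \alpha_2=w\cdot\dot x .$$

We first arrange that $d\alpha_1=d\alpha_2$ at $R_0$. The structure equation of $SO(3)$ gives $d\alpha_2(v,v')=\eta\cdot(v\times v')$.

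At $R_0$ we have $\zeta=0$ and $d\zeta(v)=h_0\,[a\times v+\sigma a\times(a\times v)]$. Hence
$$d\alpha_1(v,v')=Mv'\cdot d\zeta(v)-Mv\cdot d\zeta(v')=\xi\cdot(v\times v'),\qquad \xi=\xi_0+\sigma h_0\,a\times Ma,$$
with $\xi_0$ independent of $\sigma$. Taking a unit vector $v\perp a$ and $v'=a\times v$ gives
$$\xi\cdot a=h_0(v\cdot Mv+v'\cdot Mv')\ne0 .$$
Also, $\Gamma_0\cdot(a\times Ma)=\det(\Gamma_0,a,Ia)\ne0$. We can therefore choose $\sigma$ so that $\xi\cdot\Gamma_0=0$, and then $w\ne0$ so that $\eta(R_0)=\xi$. The form $\beta=\alpha_1-\alpha_2$ now has $d\beta=0$ at $R_0$.

Since $Ma$ is not parallel to $a$, the field $G_a$ is not tangent at $R_0$ to the circle $E=\{\Pi=h_0a\}$. Choose coordinates $(s,y,z)$ on a small cube $\mathcal U$ centred at $R_0$, with $G_a=\partial_s$ and $E=\{s=z=0\}$. Define $U$ by integrating $\beta$ along the path
$$(0,0,0)\to(0,y,0)\to(0,y,z)\to(s,y,z).$$

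Put $\gamma=\beta-dU$. Its $s$-component vanishes everywhere, its $z$-component vanishes on $\{s=0\}$, and its $y$-component vanishes on $E$. Integrating $d\gamma=d\beta$ yields
$$|\gamma|\le C\,(|s|+|z|)\sup_{\mathcal U}|d\beta| .$$

Since $\gamma(G_a)=0$, we have $\gamma(\dot R)=\gamma(F-h_0G_a)$ for every value of $h$. The map $R\mapsto\Pi$ is a submersion onto a sphere, with fibre $E$. So both $|s|+|z|$ and $|F-h_0G_a|$ are $O(|a\times\Pi|)$ near $R_0$. Shrinking $\mathcal U$ makes $|\gamma(\dot R)|\le\frac12|a\times\Pi|^2$. As $\alpha_2+dU=\alpha_1-\gamma$, this proves (10).

Finally, start at $(R_0,x_0+\delta w,h_0)$ with any $\delta>0$. While $R$ stays in $\mathcal U$, the function $w\cdot x+U$ exceeds its value at the target by at least $\delta|w|^2$. Every motion that converges to the target must therefore leave $\mathcal U$. So stability and attractivity cannot both hold. ∎

If $a$ is not principal and $\mu$ is not vertical, the determinant condition holds at all but two points of each circle of rest attitudes.

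## 6. Discussion

Under (C), and outside (E1)–(E3), conservation of angular momentum is the only obstruction to steering a balanced spherical robot. Two nonparallel rotors are never exceptional, and one rotor is not exceptional at any oblique momentum. The proof rests on two mechanical facts. The rolling constraint twists the flow generated by a rotor, and a rotor holding more momentum than the whole robot can drive it steadily against the drift.

One rotor can also track suitable moving references, but it cannot stabilize the rest poses of Theorem 5. All the results concern ideal rolling without dissipation. The steering results prove existence and give no bound on the time needed. We have not determined the least capacity for each individual robot, which may be smaller than $|\mu|$.

## Appendix

**Proof of Lemma 3.** Let $\mathcal K=\mathbb R^2\times\mathbb T^k\times\mathbb R$ be the abelian group with coordinates $(x,\Theta,t)$, and let $\mathfrak k$ be its Lie algebra. Write the drift as $\tilde F+\sum h_i\tilde G_i$. Here $\tilde F$ and $\tilde G_i$ are $\mathcal K$-invariant fields on $SO(3)\times\mathcal K$ that project to $F$ and $-G_{a_i}$. Bracketing the drift with $\partial_{h_i}$ gives $\tilde G_i$. It therefore suffices to show that the distribution $\Delta$ spanned by the Lie algebra of $\tilde F$ and the $\tilde G_i$ is the whole tangent bundle.

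By Lemma 2 and (F1), $\Delta$ projects onto $TSO(3)$. The flows of these fields and the translations of $\mathcal K$ preserve $\Delta$ and fix the constant fields in $\mathfrak k$. Together they act transitively. Thus $V=\Delta\cap\mathfrak k$ is the same subspace at every point.

Let $\ell=w\cdot dx+\sigma\cdot d\Theta+\tau\,dt$ annihilate $V$. We must show that $\ell=0$.

The restriction of $\ell$ to $\Delta$ descends to a one-form $\beta$ on $SO(3)$. Each leaf of $\Delta$ submerses onto $SO(3)$, and $\beta$ pulls back there to the closed form $\ell$. So $\beta$ is closed. Since $SO(3)$ has finite fundamental group, $\beta=dU$ for some function $U$. Consequently, $\ell$ integrates to zero along any curve tangent to $\Delta$ whose projection to $SO(3)$ is closed.

For $\eta\in\mathbb R^k$, put $b=Ap(\eta)$ and follow $\sum\eta_i\tilde G_i$ from an attitude with $b\cdot\Gamma=0$. Then $\omega=-b$ is constant, and the projected curve is closed (a point if $b=0$). The value of $\ell$ on the velocity is constant, so it vanishes:
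$$-r\,w\cdot(Rb\times e_3)+\sum_i\frac{\sigma_i\eta_i}{J_i}+p(\sigma)\cdot Ap(\eta)=0 .$$

The vector $Rb$ can be any horizontal vector of length $|b|$. Choosing $b\neq0$ gives $w=0$. Taking $\eta=\sigma$ then gives $\sigma=0$. Finally, $dU(F)=\tau$ everywhere, and evaluating at a maximum of $U$ gives $\tau=0$. ∎

**Proof of Lemma 5.** We use the linearization (9), whose derivation does not depend on this lemma. Write $\Gamma=\Gamma_d$. Then $\omega_d=\alpha\Gamma$ with $\alpha\ne0$, and $a\parallel(\lambda-B)\Gamma$. Since $a$ is not an eigenvector of $B$, neither is $\Gamma$.

With $y=R_d^T\delta x\perp\Gamma$, the system is time invariant:
$$M\dot\vartheta=\alpha(\lambda-B)(\Gamma\times\vartheta)-\delta h\,a,\qquad \dot y-r\dot\vartheta\times\Gamma=-\alpha\Gamma\times y .$$
Adding an integrator preserves controllability, so we may treat $\delta h$ as the input.

By the Hautus test, controllability fails only if there are $s\in\mathbb C$ and complex vectors $(\zeta,\eta)\ne0$ with $\zeta\cdot a=\eta\cdot\Gamma=0$ and
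$$s\eta=\alpha\Gamma\times\eta,\qquad sM\zeta+\alpha\Gamma\times(\lambda-B)\zeta=rs\,\Gamma\times\eta .\tag{11}$$
All products here are complex bilinear.

If $s=0$, then $\eta=0$ and $(\lambda-B)\zeta\parallel\Gamma$. But $\zeta\cdot a=0$ says that $(\lambda-B)\zeta\perp\Gamma$. So $\zeta=0$, which is excluded.

Let $s\ne0$. The $\Gamma$-component of the second equation in (11) gives $\zeta\cdot I\Gamma=0$. Together with $\zeta\cdot a=0$ and $\lambda\ne D$, this gives $\zeta\cdot\Gamma=0$. If $\zeta=0$, then $\eta=0$. So we may take $\zeta=f_2$, a real unit normal to $\operatorname{span}(\Gamma,B\Gamma)$.

Complete it to a right-handed orthonormal basis $(f_1,f_2,\Gamma)$, and write $Bf_2=\beta_1f_1+\beta_2f_2$. Then (11) gives
$$v:=rs\,\Gamma\times\eta=\big(s\beta_1+\alpha(\beta_2-\lambda)\big)f_1+(s\beta_2-\alpha\beta_1)f_2 .$$

If $\eta\ne0$, then $s=\pm i\alpha$ and $sv=\alpha\Gamma\times v$. The $f_1$-component of this equation is $s(2\beta_2-\lambda)=2\alpha\beta_1$. Hence $\beta_1=0$, and $\lambda/2$ is an eigenvalue of $B$.

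If $\eta=0$, then $v=0$. Eliminating $s$ gives $|Bf_2|^2=\lambda\,f_2\cdot Bf_2$. Since $f_2\parallel a\times(\lambda-B)^{-1}a$, this is a rational equation in $\lambda$. It has no negative solution, so it has only finitely many solutions.

Take $\Lambda$ to consist of these solutions together with $\{0,D\}\cup\operatorname{spec}B\cup2\operatorname{spec}B$. ∎
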